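\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\off}{S^{\mathtt{off}}}

\title{A Short Proof of Dynamic Incentive Compatibility\\
under Payoff-Flow Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Zhang and Zhu (2023) on
finite-horizon mechanisms whose agents may quit in any period. Under their
payoff-flow conservation conditions, agents take the recommended actions.
Under the same conditions, participation is always optimal, and quitting is
also optimal on a prescribed off region, exactly when that region is an
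indifference region and an essential region. We use the conservation inequality
at two horizons only, the shortest and the longest. This identifies the on-rent
as the maximum carrier minus the off-switch value, and both statements follow.
We also characterize when quitting on the prescribed region is optimal state by
state, with regular actions held obedient and exit evaluated by dynamic
programming. An example shows that this characterization fails if, as in their
switchability theorem, only the distribution of exit dates has to match.
\end{abstract}

\section{Introduction}

Subscriptions, insurance policies and delegated projects often allow a privately
informed party to walk away before the term ends. Dynamic mechanism design
explains how to elicit information that arrives over time \citep{BV10,PST14}.
A right to quit creates a further kind of deviation: an agent may misrepresent
his state today because he intends to leave at some later date. The designer
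must then compare every action with obedience at every possible date of exit.

Two older ideas bear on this problem. The first is to build payments from a
potential, so that the potential becomes the agent's equilibrium payoff. It
appears in static implementation \citep{Rochet87}, and its telescoping form is
familiar from reward shaping \citep{NHR99}. \citet{ZZ22} apply potentials to a
single agent with an exit option. The second idea is due to \citet{KS15,KS19},
who implement cut-off stopping rules by posted transfers and compute the
transfers from a process constrained at the cut-off. \citet{ZZ23}, henceforth ZZ,
combine the two in a multiagent model. Their potentials are called
\emph{carrier functions} and are subject to three conditions known as
\emph{payoff-flow conservation}. Their constrained process is called the
\emph{persistence transformation}.

In this paper, we reprove the main result of ZZ, which consists of their
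Theorems~1 and~2. The model, the definitions and the statements are theirs, and
we use none of their lemmas. The only earlier proof that we know is their own.
It first carries maxima and minima over all exit dates through a chain of
substitutions. It then represents the payoff-to-go through the transformed
process by backward induction, and derives each direction of the
characterization from that representation. We avoid both the chain and the
induction.

\subsection{Summary of Main Results}

The observation behind our proof is that an agent who plans to quit after a
later period $L$ will, on reaching $L$, be an obedient agent who plans to quit
after the current period. It is therefore enough to examine two plans: quitting
after the current period, and never quitting. For these two plans the
conservation inequality reduces to the required payoff bound.

Theorem~\ref{thm:1} states the outcome. Under payoff-flow conservation, no
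action and no planned exit date yields a participating agent more than the
maximum carrier, and obedience to the end yields exactly that amount.
Theorem~\ref{thm:2} deduces, under the same conditions, ZZ's characterization of
individually rational mechanisms with a prescribed off region. The persistence
transformation drops out of this deduction, because it moves the state only
within a set on which the maximum carrier is constant.

Theorem~\ref{thm:3} is a supplement on mechanisms that induce agents to quit.
It holds regular actions obedient and evaluates exit by dynamic programming. It
is a corrected form of ZZ's Theorem~3, whose ``only if'' part is false as
printed. We do not treat the envelope results of ZZ.

Sections~\ref{sec:setup}--\ref{sec:pt} recall the definitions.
Section~\ref{sec:ir} states the main result, Section~\ref{sec:sw} treats
switchability, and Section~\ref{sec:disc} gives the counterexamples. The proofs
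are in the appendices.

\section{Preliminaries and Setup}\label{sec:setup}

Throughout, functions are measurable, the expectations that appear are finite,
and functions with time index $T+1$ are zero.

Finitely many agents interact in periods $t=1,\dots,T$. At the start of period
$t$, agent $i$ privately learns a state $s_{i,t}$ in a compact interval
$S_{i,t}$. The public history $h_t$ records past actions and exits. The agent
either quits for good (the \emph{off-menu action}) or takes a \emph{regular
action} $a_{i,t}$ and earns $u_{i,t}(s_{i,t},a_{i,t},a_{-i,t})$. Here $a_{-i,t}$
lists the simultaneous decisions of the others, exits included. The next history
and state are
\[
h_{t+1}=(h_t,a_{i,t},a_{-i,t}),\qquad
s_{i,t+1}=\kappa_{i,t+1}(s_{i,t},h_{t+1},\omega_{i,t+1}),
\]
with independent shocks $\omega_{i,t+1}$. Contemporaneous states are independent,
and agent $i$'s belief about the others' current states depends only on $h_t$.
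The full-support assumption of ZZ will not be needed.

\section{Problem Formulation}

\subsection{Dynamic Delegation Mechanism}

A mechanism $\Theta=\langle\sigma,\rho,\phi\rangle$ has three parts. The
\emph{task policy} recommends the action $\sigma_{i,t}(s,h)$, and the agent
chooses from the menu $\{\sigma_{i,t}(\hat s,h):\hat s\in S_{i,t}\}$. The
\emph{coupling policy} pays him $\rho_{i,t}(a_{i,t},a_{-i,t},h)$ if he
participates. The \emph{off-switch function} pays him $\phi_{i,t}(h)$ if he quits.

We fix an agent $i$ and let all others act and exit as the principal desires.
This fixes his conjecture about them, which we drop from the notation along with
the index $i$. Every condition below is imposed on all agents, periods, states
and histories. The pair $(s_t,h_t)$ is now a controlled Markov process. Since
beliefs depend only on the history,
\begin{equation}\label{eq:ind}
\text{given $h_t$ and $a_t$, the law of $(a_{-i,t},h_{t+1})$ does not depend on $s_t$.}
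\end{equation}

\subsection{Agents' Dynamic Decision-Making}

Let $\E^{a}_{s,h}$ denote expectation when the agent starts period $t$ at
$(s,h)$, takes the menu action $a$, and afterwards stays and follows $\sigma$.
Let $z_t(a,s,h)=\E^a_{s,h}[u_t+\rho_t]$ be his expected utility in period $t$.
In all notation, the action is omitted when it is the obedient one,
$a=\sigma_t(s,h)$. We write $P_tf(s,h)=\E_{s,h}f(s_{t+1},h_{t+1})$.

For $t\le L\le T$, the \emph{prospect function} values the plan of participating
through period $L$ and then leaving. The \emph{on-rent} compares the best such
plan with leaving now:
\begin{align*}
G_t(a|s,h,L)&=\E^a_{s,h}\Big[\sum_{k=t}^{L}z_k(a_k,s_k,h_k)+\phi_{L+1}(h_{L+1})\Big],\\
Z_t(a|s,h)&=\max_{t\le L\le T}G_t(a|s,h,L)-\phi_t(h).
\end{align*}

\subsection{Dynamic Obedient Incentive Compatibility}

The principal prescribes an \emph{off region}
$\off_t=\bigcup_{b=1}^B\Gamma^b_t\subseteq S_t$, where the $\Gamma^b_t$ are
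non-overlapping closed intervals. A shared endpoint is assigned to one of them.

\begin{definition}[RAIC and IR-DOIC]\label{def:doic}
A mechanism is \emph{incentive compatible for regular actions} (RAIC) if
$Z_t(s,h)\ge Z_t(a|s,h)$ for every menu action $a$. It is \emph{individually
rational and dynamically obedient incentive compatible} (IR-DOIC) with off region
$\off$ if it is RAIC and
\begin{align}
Z_t(s,h)&\ge0\quad\text{for all }s\in S_t,\tag{OAIC}\label{eq:oaic}\\
Z_t(s,h)&\le0\quad\text{for all }s\in\off_t.\tag{OFR}\label{eq:ofr}
\end{align}
\end{definition}

Requirement \eqref{eq:ofr} says that the prescribed region is an actual off
region, with ties broken by the principal. ZZ impose it in their Sections~1.1
and~3.5 and use it at the start of their necessity proof, although their
Corollary~3 does not display it. Section~\ref{sec:disc} shows that necessity
fails without it.

\section{Persistence Transformation}\label{sec:pt}

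\subsection{Carrier Functions}

\emph{Carrier functions} are real functions $g_t(s,h,L)$, $t\le L\le T$. In ZZ
they also have an action argument, but only their values at obedient actions
enter the results considered here. The \emph{maximum carrier} (ZZ's
$\mathtt{Mg}$) and the \emph{marginal carrier} are
\[
M_t(s,h)=\max_{t\le L\le T}g_t(s,h,L),\qquad \zeta_t=M_t-P_tM_{t+1}.
\]

\subsection{Up-Persistence Transformation}

Let $d_t(b,h)$ be the largest maximizer of $\zeta_t(\cdot,h)$ on $\Gamma^b_t$.
Like ZZ, we take its existence as given; our proofs use only that it lies in
$\off_t$. The \emph{up transform} is
\[
D_t(s,h)=\begin{cases}(d_t(b,h),h),&s\in\Gamma^b_t,\\ (s,h),&s\notin\off_t.\end{cases}
\]
The transformed process starts at $y_t=(s,h)$. For $k>t$, it obtains $y_k$ by
making one obedient transition from $y_{k-1}$ and then applying $D_k$. Set
\begin{equation}\label{eq:delta}
\delta_t(s,h)=\E\sum_{k=t+1}^T\big[M_k(y_k)-P_{k-1}M_k(y_{k-1})\big],
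\qquad W_t=M_t+\delta_t .
\end{equation}
In this notation, ZZ's closed form for the off-switch function is
\begin{equation}\label{eq:phi}
\phi_t(h)=W_t(d_t(b,h),h).
\end{equation}

\subsection{Essential Region}

\begin{definition}[Essential and Indifference Regions]\label{def:ess}
The set $\off_t$ is an \emph{essential region} with essential points $d_t(b,h)$
if, for all $h$ and $b$,
\begin{itemize}
\item[(i)] $W_t(s,h)\le W_t(d_t(b,h),h)$ for $s\in\Gamma^b_t$, and
\item[(ii)] $W_t(s,h)\ge W_t(d_t(b,h),h)$ for $s\notin\off_t$.
\end{itemize}
It is an \emph{indifference region} if $Z_t(s,h)=0$ for all $h$ and all
$s\in\off_t$.
\end{definition}

ZZ phrase (i) and (ii) through a quantity $\Upsilon+\overline\Xi$, which is the
difference of two values of $W_t$.

\section{Dynamic Individually Rational Mechanism}\label{sec:ir}

\subsection{Payoff-Flow Conservation}

Remove the current coupling value and the final off-switch value from the
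prospect function:
\[
\lambda_t(a,s,h,L)=G_t(a|s,h,L)-\E^a_{s,h}\big[\rho_t(a,a_{-i,t},h)+\phi_{L+1}(h_{L+1})\big].
\]
A mechanism satisfies \emph{payoff-flow conservation} if there are carrier
functions $g_t$ and functions $\eta_t(h)$ with the following properties.
\begin{description}
\item[(C1)] $z_t(s,h)=\zeta_t(s,h)$.
\item[(C2)] If $t<T$ and $h'=(h,\sigma_t(s,h),a_{-i,t})$, then for some
$L\in\{t,\dots,T\}$,
\[
\phi_{t+1}(h')+z_t(s,h)=\eta_{t+1}(h')+g_t(s,h,L).
\]
\item[(C3)] For all $s,\hat s\in S_t$, with $\hat a=\sigma_t(\hat s,h)$ and $L$
ranging over $\{t,\dots,T\}$,
\[
\max_L\big[g_t(\hat s,h,L)-g_t(s,h,L)\big]\le
\min_L\big[\lambda_t(\hat a,\hat s,h,L)-\lambda_t(\hat a,s,h,L)
-\E_{\hat s,h}\,\eta_{L+1}(h_{L+1})\big].
\]
\end{description}

\begin{remark}
ZZ's displays leave $L$ free in (C2), and leave $h_{L+1}$ free, with no
expectation, in (C3). Requiring their conditions for all values of these
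variables implies the versions above. Our convention $\eta_{T+1}=0$ is what (C1)
and (C2) would give at $t=T$. Their display for $\lambda_t$ has the opposite sign
on $\rho_t$, which is immaterial because that term cancels in (C3).
\end{remark}

\begin{theorem}\label{thm:1}
Suppose that \textup{(C1)--(C3)} hold. Then, for every menu action $a$ and every
$L\in\{t,\dots,T\}$,
\begin{equation}\label{eq:main}
G_t(a|s,h,L)\le M_t(s,h)=G_t(s,h,T).
\end{equation}
In particular, the mechanism is RAIC, and $Z_t(s,h)=M_t(s,h)-\phi_t(h)$.
\end{theorem}

The RAIC conclusion is ZZ's Theorem~1. They derive it in a section that assumes
\eqref{eq:oaic}; we do not need that assumption. The formula for $Z_t$ shows that
future off-switch values have no effect on the on-rent, which is why the next
theorem requires no backward induction.

\subsection{Characterization of IR-DOIC}

\begin{theorem}\label{thm:2}
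Suppose that \textup{(C1)--(C3)} hold. The mechanism is IR-DOIC with off region
$\off$ if and only if each $\off_t$ is both an indifference region and an
essential region with essential points $d_t(b,h)$. In that case $\delta_t\equiv0$
and \eqref{eq:phi} holds for every $b$, so its right-hand side is independent
of $b$.
\end{theorem}

This contains ZZ's Theorem~2, in which the closed form \eqref{eq:phi} is an
additional hypothesis. Here it is a conclusion.

\begin{remark}
The prospect function considers one deviation and a fixed exit date. Under
(C1)--(C3) and \eqref{eq:oaic}, richer strategies gain nothing. Indeed,
Theorem~\ref{thm:1} gives $\phi_t\le M_t$ and
$z_t(a,s,h)+\E^a_{s,h}M_{t+1}=G_t(a|s,h,T)\le M_t(s,h)$, with equality for the
obedient action. Hence
\[
M_t(s,h)=\max\Big\{\phi_t(h),\ \max_a\big[z_t(a,s,h)+\E^a_{s,h}M_{t+1}\big]\Big\}.
\]
This is the Bellman equation of an agent who may deviate repeatedly and quit at
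any stopping time, and obedient participation attains the maximum.
\end{remark}

\section{Switchability}\label{sec:sw}

Now suppose that the principal wants the agent to quit on $\off_t$ and to stay
elsewhere. ZZ consider two exit payments, both of which we write as
$\phi_t(s,h)$.
\begin{itemize}
\item In the \emph{horizontal} case, the payment does not depend on $s$ and
satisfies \eqref{eq:phi} for every $b$. ZZ also restrict $\zeta_t$ at the
endpoints of the $\Gamma^b_t$, but we will not use this.
\item In the \emph{knowledgeable} case, $S_t\setminus\off_t$ is divided into
intervals $\Psi^e_t$, and the principal sees which interval contains the state.
She pays $W_t(d_t(b,h),h)$ on $\Gamma^b_t$ and $W_t(\underline d_t(e,h),h)$ on
$\Psi^e_t$, where $\underline d_t(e,h)$ is the largest minimizer of
$\zeta_t(\cdot,h)$ on $\Psi^e_t$, again assumed to exist.
\end{itemize}

In this section regular actions are held obedient. As in ZZ's proof of their
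Theorem~3, the value of staying is given by the recursion
\begin{equation}\label{eq:bell}
C_t=z_t+P_t\max\{\phi_{t+1},C_{t+1}\}.
\end{equation}
This value can exceed $\max_LG_t$, since it lets the exit date respond to later
states. We call the mechanism \emph{switchable} if, for all $t$ and $h$,
\begin{equation}\label{eq:sw}
C_t\le\phi_t\ \text{ on }\off_t,\qquad C_t\ge\phi_t\ \text{ on }S_t\setminus\off_t .
\end{equation}

\begin{theorem}\label{thm:3}
Suppose that \textup{(C1)} holds, and define switchability by
\eqref{eq:bell} and \eqref{eq:sw}.
\begin{itemize}
\item[(i)] In the horizontal case, the mechanism is switchable if and only if
each $\off_t$ is an essential region with essential points $d_t(b,h)$.
\item[(ii)] In the knowledgeable case, it is switchable if and only if, for all
$t$ and $h$, we have $W_t(s,h)\le W_t(d_t(b,h),h)$ on each $\Gamma^b_t$ and
$W_t(s,h)\ge W_t(\underline d_t(e,h),h)$ on each $\Psi^e_t$.
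\end{itemize}
\end{theorem}

The inequalities in (ii) are ZZ's interval-wise essential-region conditions, in
the form used in their proof. In place of switchability, their Theorem~3 has a
fixed-point condition (FP): after each history, the law of the desired exit date
is the law of some best response. Under \eqref{eq:sw} the desired exit rule
attains every maximum in \eqref{eq:bell}, so it is itself a best response and
(FP) holds. This gives the ``if'' part of their theorem for the valuation
\eqref{eq:bell}. The next section refutes the ``only if'' part.

\section{Discussions}\label{sec:disc}

We close with one family of examples that explains both \eqref{eq:ofr} and the
form of Theorem~\ref{thm:3}. Take one agent, $T=2$, states and actions in
$[0,1]$, $\sigma_t(s,h)=s$ and $\rho=0$. Let $f$ be a polynomial with
$f(0)=f(\frac12)=0$ and $|f|\le\frac12$ on $[0,1]$. The rewards are $u_1=s_1$ and
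$u_2=12s_2$. The state $s_1$ is uniform, and given $s_1=s$, the state $s_2$ has
the positive density
\[
y\mapsto1+\tfrac12\,(f(s)-s)(2y-1).
\]
Thus $\E[u_2\mid s_1=s]=6+f(s)-s$. For all $L$, put $g_1=6+f(s)$ and $g_2=12s$.
Then $\zeta_1=s$ and $\zeta_2=12s$, so (C1) holds.

Let $\off_1=[0,\frac12]$ and $\off_2=\{0\}$. Then $d_1=\frac12$, $d_2=0$ and
$D_2$ is the identity. Hence $W_t=M_t$, and \eqref{eq:phi} gives $\phi_1=6$ and
$\phi_2=0$. Condition (C2) holds with $\eta_2(a)=a-f(a)-6\le-\frac92$. In (C3),
the bracket on the right equals the left-hand side when $L=2$. When $t=L=1$, it
equals $\hat s-s-\eta_2\ge\frac72$ at every history, while the left-hand side is
at most $1$. So (C3) holds.

Here $C_t=\max_LG_t=M_t$, so the two valuations of staying agree, and the
on-rents are $Z_1=f(s)$ and $Z_2=12s$. They vanish at the endpoints of the off
regions, and each $\zeta_t$ is increasing. Therefore $\phi$ also meets ZZ's
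definition of a horizontal cutoff-switch.

\subsection{The Off-Region Requirement}

Let $f(s)=s(\frac12-s)^2$. The mechanism is RAIC and satisfies \eqref{eq:oaic}.
However, $f>0$ on $(0,\frac12)$, so $\off_1$ is not an indifference region.
Hence \eqref{eq:ofr} cannot be removed from the necessity part of
Theorem~\ref{thm:2}, even when \eqref{eq:phi} is assumed.

\subsection{The Fixed-Point Condition}

Let $f(s)=s(\frac12-s)$. A best response is to quit in period $1$ if
$s_1>\frac12$, and otherwise to stay to the end. The principal wants exit in
period $1$ if $s_1\le\frac12$. Both rules quit in period $1$ with probability
$\frac12$, and in period $2$ with probability $0$ after every history. So (FP)
holds. Yet $W_1(s)>W_1(\frac12)$ on $(0,\frac12)$, which violates
Definition~\ref{def:ess}(i). The desired fraction of types leaves, but they are
the wrong types.

\begin{thebibliography}{99}

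\bibitem[Bergemann and V\"alim\"aki(2010)]{BV10}
Bergemann, D., V\"alim\"aki, J., 2010. The dynamic pivot mechanism.
\emph{Econometrica} 78, 771--789.

\bibitem[Kruse and Strack(2015)]{KS15}
Kruse, T., Strack, P., 2015. Optimal stopping with private information.
\emph{Journal of Economic Theory} 159, 702--727.

\bibitem[Kruse and Strack(2019)]{KS19}
Kruse, T., Strack, P., 2019. An inverse optimal stopping problem for diffusion
processes. \emph{Mathematics of Operations Research} 44, 423--439.

\bibitem[Ng et~al.(1999)]{NHR99}
Ng, A.Y., Harada, D., Russell, S., 1999. Policy invariance under reward
transformations: Theory and application to reward shaping. In:
\emph{Proceedings of the 16th International Conference on Machine Learning},
278--287.

\bibitem[Pavan et~al.(2014)]{PST14}
Pavan, A., Segal, I., Toikka, J., 2014. Dynamic mechanism design: A Myersonian
approach. \emph{Econometrica} 82, 601--653.

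\bibitem[Rochet(1987)]{Rochet87}
Rochet, J.-C., 1987. A necessary and sufficient condition for rationalizability
in a quasi-linear context. \emph{Journal of Mathematical Economics} 16, 191--200.

\bibitem[Zhang and Zhu(2022)]{ZZ22}
Zhang, T., Zhu, Q., 2022. On incentive compatibility in dynamic mechanism design
with exit option in a Markovian environment. \emph{Dynamic Games and
Applications} 12. arXiv:1909.13720.

\bibitem[Zhang and Zhu(2023)]{ZZ23}
Zhang, T., Zhu, Q., 2023. A dynamic adverse selection multiagent model with
off-menu actions. arXiv:2304.06842.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:1}}

By (C1), $z_k=M_k-P_kM_{k+1}$ along obedient play. The expected sum telescopes
to $G_t(s,h,T)=M_t(s,h)$, which is the equality in \eqref{eq:main}. For the
inequality, write the menu action as $a=\sigma_t(\hat s,h)$.

\medskip\noindent\textbf{The horizons $L=t$ and $L=T$.}
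By \eqref{eq:ind} and $\phi_{T+1}=0$, the terms removed from $G_t$ to form
$\lambda_t$ have the same mean at $s$ as at $\hat s$. For these two horizons we
may therefore replace $\lambda_t$ by $G_t$ in (C3). The left-hand side of (C3) is
at least $M_t(\hat s,h)-M_t(s,h)$, as one sees at a horizon that maximizes
$g_t(\hat s,h,\cdot)$. Rearranging gives
\[
G_t(a|s,h,L)-M_t(s,h)\ \le\
G_t(\hat s,h,L)-\E_{\hat s,h}\,\eta_{L+1}-M_t(\hat s,h).
\]
For $L=T$, the right-hand side is zero. For $L=t<T$, it is the mean of
$z_t(\hat s,h)+\phi_{t+1}-\eta_{t+1}-M_t(\hat s,h)$, which is nonpositive by (C2)
and $g_t\le M_t$. So \eqref{eq:main} holds for both horizons, in every period.

\medskip\noindent\textbf{The horizons $t<L<T$.}
The plans with horizons $L$ and $T$ agree before period $L$, and both are
obedient in period $L$. Conditioning on $(s_L,h_L)$ gives
\[
G_t(a|s,h,L)-G_t(a|s,h,T)=\E^a_{s,h}\big[G_L(s_L,h_L,L)-M_L(s_L,h_L)\big]\le0,
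\]
by the first case applied in period $L$. Hence
$G_t(a|s,h,L)\le G_t(a|s,h,T)\le M_t(s,h)$.

Maximizing \eqref{eq:main} over $L$ and subtracting $\phi_t(h)$ gives
$Z_t(a|s,h)\le M_t(s,h)-\phi_t(h)=Z_t(s,h)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:2}}

Requirements \eqref{eq:oaic} and \eqref{eq:ofr} together make each $\off_t$ an
indifference region. Both sides of the equivalence thus include indifference, and
we may assume it. By Theorem~\ref{thm:1}, the mechanism is RAIC and
$M_t(\cdot,h)=\phi_t(h)$ on $\off_t$.

Since $D_k$ moves states only within $\off_k$, we have $M_k\circ D_k=M_k$. Given
$y_{k-1}$, the $k$-th summand in \eqref{eq:delta} therefore has mean
$P_{k-1}(M_k\circ D_k-M_k)(y_{k-1})=0$. So $\delta_t=0$ and $W_t=M_t$. This proves
\eqref{eq:phi} for every $b$, and hence
\[
Z_t(s,h)=W_t(s,h)-W_t(d_t(b,h),h)\qquad\text{for all $s$, $h$ and $b$.}
\]
Part (i) of Definition~\ref{def:ess} now holds with equality. Part (ii) says that
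$Z_t\ge0$ outside $\off_t$, which is the one remaining requirement of IR-DOIC.
\hfill$\square$

\section{Proof of Theorem \ref{thm:3}}

This proof condenses ZZ's backward induction, which rests on the constrained
process of \citet{KS15}. In both cases, the stated conditions are exactly
\eqref{eq:sw} with $W$ in place of $C$. It is therefore enough to show that
either version of \eqref{eq:sw} implies $W=C$.

Condition on the first transition in \eqref{eq:delta} and use (C1) to obtain
\[
W_T=z_T=C_T,\qquad W_t=z_t+P_t(W_{t+1}\circ D_{t+1})\quad(t<T).
\]
The function $W_{t+1}\circ D_{t+1}$ equals $\phi_{t+1}$ on $\off_{t+1}$ and
$W_{t+1}$ elsewhere. If $W_{t+1}=C_{t+1}$, then either version of \eqref{eq:sw}
makes this function equal to $\max\{\phi_{t+1},C_{t+1}\}$, and \eqref{eq:bell}
gives $W_t=C_t$. Backward induction completes the proof. \hfill$\square$

\end{document}
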